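# A cube-root law for counting and testing with recursive memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent model that collects weak evidence from a long input has to carry a running total, and its state may be too small to hold one. We ask how much of the total can survive. When a machine with $K$ states and a free clock reads $n$ independent fair signs, its final state explains at most $O(\min\{n,(nK)^{2/3}\})$ of the variance of their sum. This order is attained whenever $K\ge C\log^2n$. As a result, lowering the mean-square error of a moving count of $n$ fair bits by $g$ takes $\log_2(g^{3/2}/n)+O(1)$ bits, for $g$ between $(n\log^2n)^{2/3}$ and any fixed fraction of the variance less than one. The same mechanism governs testing. Telling apart coins of bias $\pm\beta$ with error $\delta$ takes order $\beta^{-2}\log(1/\delta)+K^{-1}\beta^{-3}\log^2(1/\delta)$ samples, provided $K\ge C(\log^2(1/\beta)+\log(1/\delta))$. For two arbitrary distributions and constant error, we find the sample complexity up to absolute constants once $K$ exceeds a multiple of the squared logarithm of the unconstrained sample complexity. The converses hold for every $K$ and adapt the argument that limits the overhang of a stack of blocks. The constructions rest on the splitting of a quadratic spline into eight copies of half its width.

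## 1. Introduction

A recursive state must discard information before it knows which part will matter. This is hardest when every observation carries a little evidence and only the total is of use. The sign of a sum of $n$ fair signs is one bit, and it explains a constant fraction of the variance of the sum. The obvious way to compute it uses a counter with about $\sqrt n$ states.

Feng and Meng [9] studied this gap for the number of ones in a moving window. They showed that removing a fixed fraction of the variance $n/4$ takes $\Theta(\log n)$ bits, while a bounded number of bits removes any fixed power of $\log n$. Their bounds leave open the coefficient of $\log n$ and the cost of the gains in between. We determine this cost to within a bounded number of bits for gains from $(n\log^2n)^{2/3}$ up to a fixed fraction of the variance. The argument also gives the trade between states and samples in simple hypothesis testing, above a polylogarithmic number of states.

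With $K$ states, a plain counter can follow about $K^2$ inputs. A machine that knows the time does far better. It can resolve one narrow range of totals finely, hold the other totals in a few coarse states, and move the fine range as time passes. What it achieves then depends on the product $nK$.

### 1.1 Main results

Let $V(n,K)$ be the largest variance of the sum of $n$ fair signs that the final state of a $K$-state machine can explain. Then

$$V(n,K)=\Theta\big(\min\{n,(nK)^{2/3}\}\big),\qquad K\ge C\log^2n, \tag{1.1}$$

and the upper bound holds for every $K$ (Theorem 3.1). For a stream whose length-$n$ windows consist of independent fair bits, a gain $g$ at every query time costs

$$\tfrac32\log_2g-\log_2n+O_c(1)\ \text{ bits},\qquad (n\log^2n)^{2/3}\le g\le(\tfrac14-c)n \tag{1.2}$$

(Corollary 3.4). In particular, mean-square error $cn$ costs $\frac12\log_2n+O_c(1)$ bits.

The second setting is a test between two known laws $P\ne Q$. Put $M=(P+Q)/2$, let $\theta=d(P-Q)/d(P+Q)$, and define

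$$\chi=\mathbb E_M\theta^2,\qquad I_K=\sup_{0<s\le1/K}Ks\,\mathbb E_M\big[\theta^2;\,|\theta|\ge s\big]. \tag{1.3}$$

With unlimited memory, error $1/4$ takes $\Theta(1/\chi)$ samples. With $K\ge C\log^2(2/\chi)$ states it takes $\Theta(1/I_K)$ samples, with constants independent of the two laws (Theorem 4.1).

For coins of bias $\pm\beta$ we also find the dependence on the error probability $\delta\le1/4$. If $K\ge C(\log^2(1/\beta)+\log(1/\delta))$, the sample complexity is

$$\Theta\!\left(\frac{\log(1/\delta)}{\beta^2}+\frac{\log^2(1/\delta)}{K\beta^3}\right) \tag{1.4}$$

(Theorem 4.2). Limited memory thus changes the power of the bias and also the power of $\log(1/\delta)$. Both testing lower bounds hold for every $K$.

### 1.2 Relation to previous work

Cover [7] showed that a clock lets a machine with a bounded number of states test consistently. Hellman and Cover [11] found the optimal limiting error without a clock, and Cover, Freedman and Hellman [8] studied the structure of optimal rules for a finite sample. Berg, Ordentlich and Shayevitz [1] survey the subject. Tay, Tsitsiklis and Win [17] proved that the error decays subexponentially along a chain of sensors passing binary messages. Pensia, Jog and Loh [14] treat the different constraint in which each sample is quantized separately. Wu, Wang and Deng [18] determine the risk of estimating a Gaussian mean with a given number of states.

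For the coin problem, Brody and Verbin [4] and Steinberger [16] showed that a constant number of states detects only biases that are at least an inverse power of $\log n$. Some condition on $K$ is therefore needed in our constructions. Braverman, Garg and Woodruff [2] proved the $\Omega(\log n)$-bit bound used in [9]. The closest result is that of Braverman, Garg and Zamir [3]. For $\beta=n^{-\alpha}$, they show that $O(\log n)$ states suffice when $\alpha<1/3$ and that polynomially many are needed when $\alpha>1/3$. This fixes the number of bits up to constant factors. Theorem 4.2 fixes the number of states at $\Theta(n^{3\alpha-1})$ for $1/3<\alpha<1/2$, and shows that $O(\log^2n)$ states suffice at $\alpha=1/3$. Their recursive majority construction, which avoids storing a stack, is the precedent for the way we share states over time.

Our converses build on the maximum overhang theorem of Paterson, Peres, Thorup, Winkler and Zwick [13]; see also [10]. They compare the variance of a mass distribution with its mean absolute difference, and show that local moves need order $d^3$ steps to spread it over distance $d$. We combine this comparison with one-dimensional potentials [5] and with a density cap of the kind used for the divisible sandpile [12]. The spline identity in the construction is the classical one behind Chaikin's subdivision rule [6].

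Section 2 fixes the model. Section 3 treats counts and Section 4 treats tests. Section 5 discusses the clock and the remaining cases. Appendix A proves the converses and Appendix B gives the constructions.

## 2. Tasks, loss, and retained states

### 2.1 Machines and memory

We use the model of [9]. A $K$-state machine follows

$$Z_0=z_\star,\qquad Z_t=F_t(Z_{t-1},X_t), \tag{2.1}$$

where each $Z_t$ takes at most $K$ values. Its memory is $\lceil\log_2K\rceil$ bits. The measurable maps $F_t$ and the decoders may depend on the time and on the parameters of the problem. On a finite alphabet, this is a read-once branching program of width $K$.

Throughout, $n,K\ge2$ and logarithms are natural unless a base is shown. The letters $C$ and $c_0$ denote positive absolute constants, which may change between occurrences.

### 2.2 The three losses

For independent fair signs $\xi_t$ with partial sums $S_t$, put

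$$V(n,K)=\max\operatorname{Var}\big(\mathbb E[S_n\mid Z_n]\big),$$

the maximum being over $K$-state machines.

For the window problem, let $(X_t)$ be any binary stream in which every $n$ consecutive bits are independent and fair. The delayed-copy source of [9] is an example. Let $N_t$ be the number of ones among the last $n$ bits. A machine has *gain* $g$ if its estimates satisfy $\mathbb E(\widehat N_t-N_t)^2\le n/4-g$ at every $t\ge n$. Write $b(n,g)$ for the least memory that achieves this.

In a test, the observations are independent with common law $P$ or $Q$, each hypothesis has probability $1/2$, and the decision is a function of $Z_n$. Write $n_*(K,\delta)$ for the least $n$ at which some $K$-state machine has error at most $\delta$.

Random update maps change neither $V$ nor $n_*$. Revealing the maps can only increase the explained variance, and the error of a test is an average over them. In both cases some fixed choice of maps does at least as well. We therefore use independent randomness freely in the constructions.

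## 3. The memory cost of a running count

### 3.1 The cube-root law

**Theorem 3.1 (Optimal explained variance).** *For all $n$ and $K$,*

$$V(n,K)\le\min\{n,\,81(nK)^{2/3}\}.$$

*If $K\ge C\log^2n$, then*

$$V(n,K)\ge c_0\min\{n,(nK)^{2/3}\},$$

*and a two-valued function of the final state explains this much variance.*

For example, suppose that $n$ is odd and a sign $F$ computed from $Z_n$ equals the majority with probability $0.9$. Then $\mathbb E[FS_n]\ge\mathbb E|S_n|-2\sqrt{0.1n}\ge0.07\sqrt n$. The theorem forces $K\ge c_0\sqrt n$, so the plain counter has the optimal order.

### 3.2 Spreading a law with few atoms

The estimate $\mathbb E[S_t\mid Z_t]$ takes at most $K$ values. Reading a sign splits each value into two, and the update merges values into their averages. Write $\mu\preceq\nu$ if every convex function has at least as large an integral under $\nu$ as under $\mu$. Merging moves a law downward in this order. The following bound uses nothing else about the machine.

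**Proposition 3.2 (Spreading bound).** *Let $R$ be centered and bounded, let $W\ge0$ be bounded, and let $\sigma$ be a fair sign, all independent. Let $\mu_0,\dots,\mu_n$ be centered laws with at most $K$ atoms each. Suppose that $\mu_0$ is the point mass at zero and*

$$\mu_{t+1}\preceq\mu_t*\mathcal L(R+\sigma W).$$

*Then, with $\tau=\sup_{s>0}s\,\mathbb E[W^2;W>s]$,*

$$\operatorname{Var}\mu_n\le2n\,\mathbb ER^2+81(nK\tau)^{2/3}. \tag{3.1}$$

The proof dominates $\mu_t$ by a law with density at most $1/(2a)$. Imposing this cap costs a variance of order $a^2$. Under the cap, each retained atom contributes only $O(\tau/a)$ per step. Balancing $nK\tau/a$ against $a^2$ gives the exponent.

### 3.3 A schedule with few states

For the construction, we describe a state by the events it determines. An event $A$ has a position $\mathbb P(A)$ and a height $\mathbb E[S_t;A]$. Given two events, the next sign can select the more probable one when it is positive and the less probable one otherwise. The new event lies midway between the two, and slightly above their chord. This suggests a game.

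Fix $D=2^J$ with $J\ge3$, and a speed $0<v\le1$. A *mark* is a point $(x,y)$ with $x\in\{1,\dots,D-1\}$. The *hull* of a set of marks is the least nonnegative concave function on $[0,D]$ lying on or above them. A *profile* is a $C^1$, piecewise $C^2$ function $g$ on $[0,D]$ with $|g'|\le D$ and $|g''|\le1$.

The game starts without marks. At any moment we may discard marks, or add marks on or below the hull. In one *step* we may add any number of marks by the following rule:

> **(L)** If $g$ is a profile and the hull before the step is at least $g$ at $x-1$, $x$ and $x+1$, then any mark $(x,y)$ with $y\le g(x)+v$ may be added.

**Proposition 3.3 (Spline schedule).** *If $K\ge CJ^2$, the mark $(D/2,D^2/512)$ can be reached in at most*

$$\frac Cv\left(D^2+\frac{D^3}K\right)$$

*steps, with fewer than $K$ marks kept after each step.*

The goal is to add an area of order $D^3$ at a rate of order $Kv$ per step. The difficulty is that discarding marks makes the hull sag, and this happens at each of $J$ scales. Losing a constant factor at each scale would change the exponent. We add area in bumps, each of which is exactly the sum of eight bumps of half its width. Repairing the sag then costs a fraction of the time whose sum over all scales is bounded.

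### 3.4 Moving-window counts

**Corollary 3.4 (Window memory).** *Fix $c\in(0,1/4)$. For all sufficiently large $n$, every stream with independent fair length-$n$ windows, and $(n\log^2n)^{2/3}\le g\le(1/4-c)n$,*

$$b(n,g)=\log_2\frac{g^{3/2}}n+O_c(1).$$

At $g=(1/4-c)n$, this sharpens the $\Theta_c(\log n)$ of [9, Theorem 5.1] to $\frac12\log_2n+O_c(1)$. The lower bound uses only the first query. Throughout the stated range, keeping the estimate current therefore costs a bounded number of bits more than forming it once.

## 4. The memory cost of testing

### 4.1 Two arbitrary laws

In the notation of (1.3), $dP=(1+\theta)\,dM$ and $dQ=(1-\theta)\,dM$. Thus $|\theta(x)|\le1$ is the strength of the evidence in an observation $x$. The quantity $\chi$ is comparable to the squared Hellinger distance.

**Theorem 4.1 (Sample complexity with $K$ states).** *For all laws $P\ne Q$ and every $K$,*

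$$n_*(K,1/4)\ge c_0/I_K.$$

*If $K\ge C\log^2(2/\chi)$, then $n_*(K,1/4)\le C/I_K$.*

Evidence of strength at least $1/K$ counts in full, while evidence of strength $s<1/K$ is discounted by the factor $Ks$. Weak evidence at different scales enters through a supremum, and its contributions do not add. One of two machines is always optimal up to constants. The first counts the strong evidence. The second reduces each observation to a single threshold event and runs the spline schedule.

### 4.2 Coins and the price of confidence

**Theorem 4.2 (The coin problem).** *Let $P$ and $Q$ be Bernoulli laws with means $(1\pm\beta)/2$, where $0<\beta\le1/2$, and let $0<\delta\le1/4$. For every $K$,*

$$n_*(K,\delta)\ge c_0\left(\frac{\log(1/\delta)}{\beta^2}+\frac{\log^2(1/\delta)}{K\beta^3}\right).$$

*If $K\ge C(\log^2(1/\beta)+\log(1/\delta))$, the reverse inequality holds with $C$ in place of $c_0$.*

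Repeating a test about $\log(1/\delta)$ times requires a tally, and the values of the tally compete for the states that run the test. This explains the second factor of $\log(1/\delta)$ in the construction. The converse shows that no other design avoids it.

## 5. Discussion

### 5.1 The role of the clock

Without a clock, the limiting error of a machine on the coin problem stays near $1/2$ unless $K$ is at least of order $1/\beta$ [11]. With a clock and constant error, order $1/\beta$ states are needed only to keep the sample size at order $\beta^{-2}$. Between $C\log^2(1/\beta)$ and $1/\beta$ states, the product of states and samples stays at order $\beta^{-3}$. The description of the maps is not charged to the machine, and our deterministic machines are obtained by fixing random choices.

### 5.2 Open questions

We do not know the least $K$ for which (1.1) holds. The schedule uses $O(\log n)$ marks at each of $O(\log n)$ scales, and fewer may suffice. Theorem 4.2 leaves the upper bound open when $\log(1/\delta)$ is much larger than $K$. For general pairs of laws, the dependence on $\delta$ is also open.

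## 6. Conclusion

Above a squared logarithmic number of states, and below the size of a plain counter, a machine with a clock resolves a random sum on the scale $(nK)^{1/3}$. This scale gives the memory of a moving-window count to within a bounded number of bits in the range (1.2). The same converse and schedule give the constant-error sample complexity of every simple test with $K\ge C\log^2(2/\chi)$ states.

## Appendix A. Proofs of the converses

### A.1 Potentials and a density cap

All laws in Sections A.1 and A.2 are centered and compactly supported. For such a law $\mu$, let $y_\mu$ be its nonincreasing quantile function on $(0,1)$, and put

$$U_\mu(x)=\int|x-y|\,\mu(dy),\qquad G(\mu)=\int U_\mu\,d\mu.$$

We use the following standard facts [5], [15, Section 3.A].

- The relation $\mu\preceq\nu$ is equivalent to $U_\mu\le U_\nu$. It is also equivalent to $\int_0^qy_\mu\le\int_0^qy_\nu$ for all $q$.
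- One has $U_\mu''=2\mu$ and $\operatorname{Var}\mu=\int(U_\mu(x)-|x|)\,dx$.
- Every convex function equal to $|x|$ outside a compact set is the potential $U_\nu$ of a law $\nu$.

If $\mu\preceq\nu$, then $G(\mu)\le\int U_\nu\,d\mu=\int U_\mu\,d\nu\le G(\nu)$. For $a>0$, define

$$\Psi(\mu)=\int_0^1\big(y_\mu(q)-a(1-2q)\big)^2dq=\operatorname{Var}\mu-aG(\mu)+\frac{a^2}3.$$

The two expressions agree because $\int_0^1y_\mu(q)(1-2q)\,dq=G(\mu)/2$. They give, respectively,

$$\operatorname{Var}\mu\le2\Psi(\mu)+a^2, \tag{A.1}$$

$$\Psi(\nu)-\Psi(\mu)\le\operatorname{Var}\nu-\operatorname{Var}\mu\qquad\text{if }\mu\preceq\nu. \tag{A.2}$$

**Lemma A.1 (Capping the density).** *For every $\mu$ there is a law $\nu\succeq\mu$ with density at most $1/(2a)$ and $\Psi(\nu)\le\Psi(\mu)$.*

*Proof.* Put $h(q)=\int_0^q(y_\mu(s)-a(1-2s))\,ds$. This function is Lipschitz and vanishes at $0$ and $1$, and so does its least concave majorant $\hat h$. Define $\nu$ by $y_\nu(q)=\hat h'(q)+a(1-2q)$. This function decreases at rate at least $2a$, which gives the density bound. Since $\hat h\ge h$, we have $\nu\succeq\mu$. Finally, $\hat h'$ is obtained from $h'$ by averaging over each interval on which $\hat h>h$. Hence $\Psi(\nu)=\int(\hat h')^2\le\int(h')^2=\Psi(\mu)$. ∎

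**Lemma A.2 (The area under one line).** *Let $U$ be the potential of a law with density at most $1/(2a)$. Let $\ell$ be affine with slope in $(-1,1)$, and suppose that $\ell(x)\le\mathbb EU(x+\sigma W)$ for all $x$. Then $\int(\ell-U)_+\le40\tau/a$.*

*Proof.* The function $\varphi=\ell-U$ is concave. We may assume that it is positive somewhere. It is then positive exactly on a bounded interval $I$. Let $w$ be the length of $I$, let $\eta=\max\varphi$, and let $I_0$ be the middle half of $I$. Concavity gives $\varphi\ge\eta/4$ on $I_0$, so $\int_{I_0}\varphi\ge w\eta/8$.

By assumption $\varphi(x)\le\mathbb E\,d_W(x)$, where

$$d_s(x)=\frac{U(x+s)+U(x-s)}2-U(x)=\frac12\int(s-|z|)_+\,U''(x+z)\,dz.$$

Points within $w/16$ of $I_0$ are at distance at least $3w/16$ from the ends of $I$. At these points $|\varphi'|\le16\eta/(3w)$, so the integral of $U''$ over them is at most $32\eta/(3w)$. For $s\le w/16$, it follows that

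$$\int_{I_0}d_s\le\frac{s^2}2\cdot\frac{32\eta}{3w}\le\frac{w\eta}{48}.$$

For larger $s$, the bound $U''\le1/a$ gives $\int_{I_0}d_s\le ws^2/(4a)$. Therefore

$$\frac{w\eta}8\le\frac{w\eta}{48}+\frac w{4a}\,\mathbb E[W^2;W>w/16]\le\frac{w\eta}{48}+\frac{4\tau}a.$$

Thus $\int\varphi_+\le w\eta\le40\tau/a$. ∎

### A.2 The spreading bound

*Proof of Proposition 3.2.* We construct laws $\nu_t\succeq\mu_t$ with

$$\Psi(\nu_t)\le t\,(\mathbb ER^2+40K\tau/a). \tag{A.3}$$

Take $\nu_0$ uniform on $[-a,a]$. Given $\nu_t$, apply Lemma A.1 to $\nu_t*\mathcal L(R)$ and call the result $\nu'$. By (A.2), $\Psi(\nu')\le\Psi(\nu_t)+\mathbb ER^2$. Convolution preserves the convex order, so

$$U_{\mu_{t+1}}(x)\le\mathbb EU_{\nu'}(x+\sigma W).$$

Since $\mu_{t+1}$ has at most $K$ atoms, its potential is the maximum of $|x|$ and at most $K-1$ affine functions with slopes in $(-1,1)$. Each of them satisfies the hypothesis of Lemma A.2 with $U=U_{\nu'}$.

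Let $\nu_{t+1}$ have potential $\max\{U_{\nu'},U_{\mu_{t+1}}\}$. It dominates both laws, and its variance exceeds that of $\nu'$ by at most $40K\tau/a$. A second use of (A.2) proves (A.3).

By (A.1),

$$\operatorname{Var}\mu_n\le\operatorname{Var}\nu_n\le2n\,\mathbb ER^2+80nK\tau/a+a^2.$$

Choose $a=(nK\tau)^{1/3}$, or let $a\downarrow0$ if $\tau=0$. ∎

### A.3 Counts and constant-error tests

*Proof of the upper bound in Theorem 3.1.* Put $Y_t=\mathbb E[S_t\mid Z_t]$. The next state is a function of $(Z_t,\xi_{t+1})$, so

$$Y_{t+1}=\mathbb E[Y_t+\xi_{t+1}\mid Z_{t+1}].$$

By Jensen's inequality, the laws of $Y_t$ satisfy Proposition 3.2 with $R=0$ and $W=1$, for which $\tau=1$. The bound $V\le n$ is immediate. ∎

*Proof of the lower bound in Theorem 4.1.* Let $H=1$ under $P$ and $H=-1$ under $Q$, and put $Y_t=\mathbb E[H\mid Z_t]$. Given a state with $Y_t=y$, the next observation has law $(1+y\theta)M$. It changes the posterior mean by

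$$\Delta=\frac{(1-y^2)\theta}{1+y\theta},$$

which has conditional mean zero and lies between $0$ and $2\theta$.

Under $M$, let $\theta_0=|\theta|\mathbf 1\{|\theta|\le1/K\}$, and let $\theta_1$ be an independent copy of $|\theta|\mathbf 1\{|\theta|>1/K\}$. Let $\sigma,\sigma'$ be independent fair signs. For a convex function $\Phi\ge0$ with $\Phi(y)=0$,

$$\begin{aligned}
\mathbb E\Phi(y+\Delta)&\le2\,\mathbb E_M\Phi(y+2\theta)\\
&\le4\,\mathbb E\Phi(y+2\sigma\theta_0)+4\,\mathbb E\Phi(y+2\sigma'\theta_1)\\
&\le8\,\mathbb E\Phi(y+2\sigma\theta_0+2\sigma'\theta_1)\\
&\le\mathbb E\Phi(y+16\sigma\theta_0+16\sigma'\theta_1).
\end{aligned}$$

The third inequality is Jensen's, and the fourth uses $8\Phi(y+z)\le\Phi(y+8z)$. Subtracting a supporting line at $y$ extends the comparison of the first and last terms to every convex $\Phi$.

The update replaces $Y_t+\Delta$ by a conditional expectation. Hence Proposition 3.2 applies with $W=16\theta_0$ and $R=16\sigma'\theta_1$. By (1.3), $\mathbb ER^2\le16^2I_K$ and $K\tau\le16^3I_K$.

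Error at most $1/4$ implies $\mathbb E|Y_n|\ge1/2$, and so $\operatorname{Var}Y_n\ge1/4$. Now (3.1) gives $nI_K\ge c_0$. ∎

### A.4 Small error probabilities

*Proof of the lower bound in Theorem 4.2.* The Hellinger affinity of $P^n$ and $Q^n$ is $(1-\beta^2)^{n/2}$. Its square is at most $1-d_{\rm TV}(P^n,Q^n)^2\le4\delta(1-\delta)$. This gives the first term.

For the second term, let $p_z,q_z$ be the probabilities of a state $z$ under the two hypotheses, and put

$$\Phi(\lambda)=\sum_z\min\{p_z,\lambda q_z\},\qquad\lambda>0.$$

This function is concave, and the least error available from the state is $\Phi(1)/2$. Merging states increases $\Phi$.

Put $h=\log\frac{1+\beta}{1-\beta}\le3\beta$. Splitting one reachable state according to the next observation changes $\Phi$ only on the interval $|\log\lambda-\log(p_z/q_z)|\le h$. On this interval, the new concave function lies above its chord. The whole run consists of mergers and $N\le nK$ such splittings.

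Start from $\bar\Phi(\lambda)=\min\{1,\lambda\}$. At each splitting, replace $\bar\Phi$ by its chord on the corresponding interval, and ignore the mergers. Chord replacement is monotone, so $\bar\Phi\le\Phi$ throughout. Moreover, $\bar\Phi$ stays positive, concave and nondecreasing. The function

$$u(x)=x/2-\log\bar\Phi(e^x)$$

therefore has $|u'|\le1/2$. It is at least $|x|/2$, with equality outside a compact set.

Consider one replacement, taking $u_0$ to $u_1=u_0+\varphi$. Here $\varphi\ge0$ is supported on an interval of length $2h$. On that interval the new $\bar\Phi$ is affine with nonnegative coefficients, which gives $-1/4\le u_1''\le0$. Integration by parts yields

$$\int\big(u_0'^2-u_1'^2\big)=\int\varphi'^2+2\int u_1''\varphi\ge\frac3{2h^3}\Big(\int\varphi\Big)^2-\frac12\int\varphi. \tag{A.4}$$

For the last step, apply Cauchy–Schwarz to $\int\varphi=-\int(x-x_0)\varphi'$, where $x_0$ is the midpoint of the interval.

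Now let $u$ be the final function and put $A=\int(u(x)-|x|/2)\,dx$. Summing (A.4) and applying Cauchy–Schwarz to the $N$ terms gives

$$\frac{3A^2}{2h^3N}-\frac A2\le\int\Big(\frac14-u'^2\Big)\le\int_0^\infty\Big(\frac12-u'\Big)+\int_{-\infty}^0\Big(\frac12+u'\Big)=2u(0).$$

The slope bound gives $A\ge\int(u(0)-|x|)_+\,dx=u(0)^2$. Error at most $\delta$ implies $u(0)\ge\log(1/(2\delta))\ge\log2$, so $2u(0)\le3A$. Consequently,

$$\log^2\frac1{2\delta}\le A\le\frac73h^3N\le63\,nK\beta^3.$$

Since $\log(1/(2\delta))\ge\frac12\log(1/\delta)$, the second term follows. ∎

## Appendix B. Proofs for the constructions

### B.1 The spline schedule

*Proof of Proposition 3.3.* If $D\le K$, mark every interior integer and apply (L) to the profiles $s\,x(D-x)/2$ as $s$ rises from $0$ to $1$. This takes $\lceil D^2/(8v)\rceil$ steps. Assume from now on that $D>K$.

*Parameters and bumps.* Let $r$ be the least power of two with $r\ge\max\{8,\sqrt J\}$, and put

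$$\varepsilon=\frac1{32J},\qquad m=2r^2,\qquad e_w=\frac{\varepsilon w^2}{r^2}.$$

Let $w_0$ be the largest power of two not exceeding $K/12$. We have $m=O(J)$, and $w_0\ge rm$ when the constant in $K\ge CJ^2$ is large enough.

Suppose that a profile $g$ is marked at consecutive points of the grid $(w/m)\mathbb Z$. Between these points the hull is at least

$$g-\tfrac18(w/m)^2\ge g-e_w. \tag{B.1}$$

Let $B=\mathbf 1_{[0,1]}*\mathbf 1_{[0,1]}*\mathbf 1_{[0,1]}$ be the quadratic B-spline. It is supported on $[0,3]$ and satisfies $0\le B\le3/4$, $B(2)=1/2$ and $|B''|\le2$. Also

$$\sum_{k\in\mathbb Z}B(x-k)=1,\qquad 4B(x/2)=B(x)+3B(x-1)+3B(x-2)+B(x-3). \tag{B.2}$$

For a power of two $w$ and $a\in w\mathbb Z$, define the *bump of size $w$ at $a$* by

$$\phi_{w,a}(x)=\varepsilon w^2B\big((x-a)/w\big).$$

Its support is $[a,a+3w]$, and $|\phi_{w,a}''|\le2\varepsilon$ at every size. Call $[a-w,a+4w]$ its *outer interval* and $[a-w/2,a+7w/2]$ its *inner interval*. By (B.2), the bump is the sum of eight bumps of size $w/2$, its *children*. Their outer intervals lie in its inner interval.

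Put $w'=w/r$. The *repair layer* $\Lambda$ of the bump is the sum of the $4r+2$ bumps $\phi_{w',a'}$ with

$$a'\in w'\mathbb Z,\qquad a-w/2-2w'\le a'\le a+7w/2-w'.$$

By (B.2), $0\le\Lambda\le e_w$, with $\Lambda=e_w$ on the inner interval. Since $r\ge8$, the outer intervals of these small bumps lie in the outer interval of $\phi_{w,a}$.

*The recursive procedure.* We define $\mathrm{Raise}(g,w,a)$ for $w=2^j\in[m,D/8]$, when the outer interval lies in $(0,D)$. It requires that

1. $g$ is a constant plus a sum of bumps supported in $[0,D]$, and $|g''|\le1-16\varepsilon j$;
2. the marks held by its callers have hull at least $g-e_w$ on the outer interval.

It leaves those marks in place. It returns marks on the graph of $g+\phi_{w,a}$ at the $3m+1$ points of $(w/m)\mathbb Z\cap[a,a+3w]$.

Within a call, the current function differs from $g$ by a constant and by a combination of bumps with coefficients in $[0,1]$. At most eight of these overlap at any point. Its second derivative is thus at most $1-16\varepsilon(j-1)$ in absolute value, so condition 1 passes to all subcalls. Its derivative vanishes at $0$ and is therefore bounded by $D$. All the functions used below are profiles.

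Suppose first that $w\le w_0$. By condition 2, we may mark $g-e_w$ at every integer of the outer interval. The function $\psi=\Lambda+\phi_{w,a}$ vanishes at the ends of this interval and is at most $\varepsilon w^2$. Apply (L) at all its interior integers to the profiles $g-e_w+s\psi$, replacing the old marks after each step. A step increases $s$ by $v/(\varepsilon w^2)$, and at $s=1$ the required marks are present. Since $\varepsilon w^2\ge\varepsilon m^2\ge1$, the number of steps satisfies

$$T(w)\le2\varepsilon w^2/v,\qquad m\le w\le w_0. \tag{B.3}$$

If $w>w_0$, then $w'\ge m$, and the call has two stages.

In the first stage, start from the profile $g-e_w$ and add the bumps of $\Lambda$ from left to right by recursive calls. We check condition 2 for the call at $a'$. On $[a'-w',a'+2w']$, it follows from (B.1) and the marks returned by the preceding call. On $[a'+2w',a'+4w']$, the current profile is still $g-e_w$, so it follows from condition 2 for the parent. The latter argument covers the whole outer interval of the first call.

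After the call at $a'$, the current profile equals $g$ on the part of $[a',a'+w']$ in the inner interval. There we keep the returned marks that lie in $(w/(2m))\mathbb Z$, which is a subgrid of $(w'/m)\mathbb Z$. The other returned marks are kept only until the next call ends. At the end of the stage, $g$ is marked at all $8m+1$ points of $(w/(2m))\mathbb Z$ in the inner interval.

In the second stage, add the eight children by recursive calls. After each call, replace the marks on the child's support by the returned marks. The current profile then remains marked on the same grid throughout the inner interval, so (B.1) gives condition 2 for every child. The final profile is $g+\phi_{w,a}$. Return the required marks and discard the others.

*The top level.* Take $w=D/8$ and $a=2w$. Call $\mathrm{Raise}(i\phi_{w,a},w,a)$ for $i=0,\dots,8J-1$, each time holding the preceding output. Condition 1 holds because $2\varepsilon i\le1/2$ and $16\varepsilon J=1/2$. Condition 2 follows from (B.1) on the support and from nonnegativity of the hull elsewhere. Nonnegativity also covers $i=0$. The last output contains the mark at $D/2=a+2w$ of height

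$$8J\cdot\varepsilon w^2/2=D^2/512.$$

*The number of marks.* At most $J$ calls are open at once. A call with $w>w_0$ holds at most $12m$ marks, as does the top level. The innermost call holds at most $5w_0+1\le K/2$ marks. The total is at most $12m(J+1)+K/2$, which is less than $K$ when $C$ is large enough.

*The number of steps.* For $w>w_0$,

$$T(w)\le8T(w/2)+5r\,T(w/r).$$

Let $\rho(w)$ be the least constant such that

$$T(z)\le\rho(w)\,\frac{2\varepsilon}v\,z^2\max\{1,z/w_0\}$$

for all sizes $m\le z\le w$. By (B.3), $\rho(w_0)\le1$. The recursion gives

$$\rho(w)\le\rho(w/2)\left(1+\frac{5w_0}{rw}+\frac5{r^2}\right).$$

There are at most $J\le r^2$ sizes, so $\rho(w)\le\exp(5/r+5)\le e^6$. The total time is $8J\,T(D/8)$. Since $J\varepsilon=1/32$ and $w_0\ge K/24$, this is at most $C(D^2+D^3/K)/v$. ∎

### B.2 From marks to machines

Assign to an event $A$ a position $q(A)$ and a height $h(A)$. For counts, these are $\mathbb P(A)$ and $\mathbb E[S_t;A]$. For tests, they are $Q(A)$ and $P(A)-Q(A)$, where $P$ and $Q$ also denote the laws of the whole experiment. Both quantities are additive, and neither changes when a further observation arrives.

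For a finite-valued variable $Z$, let $f_Z(q)$ be the largest height of an event of position $q$ determined by $Z$ and independent randomness. Mixing events shows that $f_Z$ is concave and nonnegative. Given a unit $\kappa>0$, say that $Z$ *supports* a mark $(x,y)$ if $f_Z(x/D)\ge\kappa y$. If $Z$ supports a set of marks, it supports every mark below their hull.

**Lemma B.1 (One state per mark).** *If $Z$ supports $k$ marks, then so does a randomized function of $Z$ with at most $k+1$ values.*

*Proof.* Order the values of $Z$ by decreasing ratio of height to position, putting those of position zero first. Subdivide the values with an independent uniform variable. By the Neyman–Pearson argument, the initial segment of position $q$ has height $f_Z(q)$. The segments for the $k$ marks are nested, so recording which of them occur takes at most $k+1$ values. ∎

To turn the schedule into a $K$-state machine, it remains to check one property. The old state and a finite-valued function of the new observation must together support the marks allowed by (L). Lemma B.1 then supplies the update.

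### B.3 Counts and windows

*Proof of the lower bound in Theorem 3.1.* Take $\kappa=1/D$. Under the hypothesis of (L), there are events $A_{x\pm1}$ with positions $(x\pm1)/D$ and heights at least $\kappa g(x\pm1)$. Let $A'$ be the event that uses $A_{x+\xi}$, where $\xi$ is the new sign. Its position is $x/D$, and

$$h(A')=\frac{h(A_{x-1})+h(A_{x+1})}2+\frac1D\ge\kappa\Big(g(x)+\frac12\Big).$$

So (L) holds with $v=1/2$.

Let $D$ be the largest power of two not exceeding $c_0\min\{\sqrt n,(nK)^{1/3}\}$, with $c_0$ small. If $D\ge8$, Proposition 3.3 applies and uses at most $n$ steps. The machine idles afterwards. We obtain an event $A$ with $\mathbb E[S_n;A]\ge D/512$, and we fix the randomness so that this inequality persists. Then

$$\operatorname{Var}\mathbb E[S_n\mid\mathbf 1_A]=\frac{\mathbb E[S_n;A]^2}{\mathbb P(A)\mathbb P(A^c)}\ge4\,(D/512)^2.$$

If no such $D\ge8$ exists, then $\min\{n,(nK)^{2/3}\}$ is bounded, and storing the last sign suffices. ∎

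*Proof of Corollary 3.4.* The first query gives $4g\le V(n,K)\le81(nK)^{2/3}$, which is the lower bound.

For the upper bound we use the block transfer of [9, Proposition C.1]. Run the machine of Theorem 3.1 on consecutive blocks of length $\lfloor n/2\rfloor$, and keep the output bit of the last complete block. That block lies in the current window and is independent of the rest of the window. For $K\ge C\log^2n$, this uses $2K$ states and gains at least $c_1\min\{n,(nK)^{2/3}\}$ at every query, with $c_1>0$ absolute. If $g\le c_1n$, take $K$ to be a large constant multiple of $g^{3/2}/n$, rounded up. The condition on $K$ holds because $g^{3/2}/n\ge\log^2n$.

If $g>c_1n$, it suffices to reach error $cn$ with $O_c(\sqrt n)$ states. Work with the signs $2X_t-1$. Fix a small $\gamma>0$, use blocks of length $\ell=\lfloor\gamma n\rfloor$, and put $d=\lceil\sqrt n/\gamma\rceil$. Keep the sum of the current block modulo $2d+1$, represented in $[-d,d]$. For each of the last $\lceil n/\ell\rceil$ complete blocks, keep this residue rounded to a multiple of $\gamma^2\sqrt n$. The number of states is $O_\gamma(\sqrt n)$.

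A residue differs from the true sum $S$ only if $|S|>d$, and then by at most $2|S|$. The $L^2$ norm of this error is at most $2(\mathbb ES^4)^{1/2}/d\le4\gamma^2\sqrt n$. Estimate the window sum by adding the stored values of the current block and of the complete blocks inside the window. These $O(1/\gamma)$ terms contribute an $L^2$ error $O(\gamma\sqrt n)$. The omitted part of the oldest block contributes at most $\sqrt{\gamma n}$. Choosing $\gamma$ small in terms of $c$ completes the proof. ∎

### B.4 Tests

*Proof of the upper bound in Theorem 4.1.* For $k\ge C\log^2(2/\chi)$, we construct a randomized test with $O(k)$ states and $O(1/I_k)$ samples. Its error will be at most $1/4$ under each hypothesis. This suffices, because $I_k\ge(k/K)I_K$ for $k\le K$, and we can take $k$ to be a small constant fraction of $K$.

Put

$$L=\mathbb E_M[\theta^2;|\theta|\ge1/k],\qquad\omega=\sup_{0<s\le1/k}s^3M(|\theta|\ge s).$$

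A dyadic decomposition gives $\mathbb E_M[\theta^2;s\le|\theta|<1/k]\le8\omega/s$. Hence $I_k\le L+8k\omega$.

*Strong evidence.* Suppose that $L\ge I_k/2$. Put $\vartheta=\theta\mathbf 1\{|\theta|\ge1/k\}$, and round $k(\vartheta-\mathbb E_M\vartheta)$ to an adjacent integer $Y$ at random, without bias. Then $\mathbb E_PY=kL$ and $\mathbb E_QY=-kL$. Rounding a number $z$ adds variance at most $|z|$, and $|\vartheta|\le k\vartheta^2$. Thus $\mathbb E_MY^2\le3k^2L$, and the second moment is at most $6k^2L$ under either hypothesis.

Add $n=\lceil96/L\rceil$ independent copies of $Y$. By Kolmogorov's inequality, with probability at least $1-24/(nL)\ge3/4$, every partial sum is within $nkL/2$ of its mean. On this event the partial sums are $O(k)$ in absolute value and the final sum has the correct sign. A counter with $O(k)$ states therefore performs the test.

*Weak evidence.* Otherwise $k\omega>I_k/16$. After exchanging $P$ and $Q$ if necessary, there is $s\le1/k$ such that the event $E=\{\theta\ge s\}$ and its mass $p=M(E)$ satisfy $ks^3p\ge I_k/32$.

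Form $Y$ from an observation $X$ as follows. With probability $1/2$, set $Y=\mathbf 1\{X\in E\}$. Otherwise ignore $X$, and set $Y=-1$ with probability $Q(E)$ and $Y=0$ with the remaining probability. Then

$$\mathbb E_QY=0,\qquad\mathbb E_PY=\mathbb E_M[\theta;E]\ge sp,\qquad\mathbb E_PY^2=p.$$

Let $D=2^J\in[8/s,16/s)$ and $\kappa=1/(2D^2)$. Under the hypothesis of (L), take events $A_{x-1},A_x,A_{x+1}$ that realize the three marks of $g$, and let $A'$ use $A_{x+Y}$. Its position is $x/D$, and

$$\frac{h(A')}\kappa\ge\mathbb E_Pg(x+Y)+2D\,\mathbb E_PY\ge g(x)+D\,\mathbb E_PY-\frac p2\ge g(x)+p.$$

The middle inequality uses $|g'|\le D$ and $|g''|\le1$. So (L) holds with $v=p$.

Evaluating the supremum in (1.3) at $\min\{1/k,\sqrt{\chi/2}\}$ shows that $I_k\ge(\chi/2)^{3/2}$. Since $s^2\ge ks^3\ge I_k/32$, we have $J=O(\log(2/\chi))$, and Proposition 3.3 applies with $k$ states. As $D\ge k$, it uses $O(D^3/(kp))=O(1/I_k)$ samples. It produces an event with $P(A)-Q(A)\ge1/1024$. A constant number of repetitions, with a tally of constant size, brings both error probabilities below $1/4$. ∎

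*Proof of the upper bound in Theorem 4.2.* Here $\chi=\beta^2$ and $I_k=\beta^2\min\{1,k\beta\}$. Put $k=\min\{\lfloor K/4\rfloor,\lceil C_1/\beta\rceil\}$. If $C_1$ and the constant in the hypothesis are large enough, the preceding proof gives a $k$-state test with error at most $1/4$ under each hypothesis. It uses $n_0=O(1/(k\beta^3))$ samples. The majority of $\ell=O(\log(1/\delta))$ independent runs has error at most $\delta$.

Keep a tally of the outcomes, and divide its $\ell+1$ values into groups of size at most $d=\lfloor K/(2k)\rfloor$. Each of the $\ell$ rounds has one slot of $n_0$ observations for every group. In a round, the machine runs the test during the slot of the group that contained its tally at the start of the round, and it idles in the other slots. The slot depends only on earlier observations, so the outcomes are independent under each hypothesis.

The idle states record the tally and whether the current round's test has been run. The total number of states is at most $2(\ell+1)+dk\le K$. The number of samples is

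$$\ell\left\lceil\frac{\ell+1}d\right\rceil n_0=O\!\left(\frac{\ell^2}{K\beta^3}+\frac\ell{k\beta^3}\right)=O\!\left(\frac{\ell^2}{K\beta^3}+\frac\ell{\beta^2}\right).$$

Fixing the randomness gives a deterministic test with error at most $\delta$. ∎
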